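\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}
\title{Secure Degrees of Freedom of the Fast-Fading Gaussian Diamond-Wiretap Channel: A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Zhao, and Khisti found the secure degrees of freedom of the two-relay Gaussian diamond-wiretap channel, with and without the eavesdropper's channel state information (CSI). In their model the fading is real and i.i.d.\ over time, has a bounded density, and is bounded away from zero and infinity. We give a short, self-contained proof of both theorems, using no deterministic channel model, no aligned image sets, and no Diophantine approximation.

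The key step is to draw a second channel input from the eavesdropper's posterior distribution. The chain rule then shows that an eavesdropper whose channel is unknown sees essentially as much entropy as any fixed linear combination of the inputs. In the converse part, this inequality replaces the aligned image sets bound. In the achievability part, it proves the secrecy of one modulo scheme that is optimal in degrees of freedom for all link capacities when the eavesdropper's CSI is absent. The proof extends to any number of relays with equal link capacities.
\end{abstract}

\section{Introduction}
The secrecy capacity of the point-to-point wiretap channel is known from the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. For Gaussian networks, one usually has to settle for its growth rate at high power, the secure degrees of freedom (d.o.f.). He and Yener \cite{HY} obtained positive secure d.o.f.\ by structured jamming. For the two-user multiple access-wiretap channel, the optimal sum is $\frac23$ if the transmitters have the eavesdropper's channel state information (CSI) \cite{XU} and $\frac12$ if they do not \cite{MXU}. Lee, Zhao, and Khisti \cite{LZK} solved both cases for the diamond-wiretap channel, in which the two transmitters are relays fed by one source over rate-limited links.

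The proof in \cite{LZK} imports several substantial results. Its converse passes to an integer-valued deterministic channel, through a reduction and a rounding lemma from \cite{MXU}. It then invokes the aligned image sets bound, with which Davoodi and Jafar \cite{DJ} settled a conjecture of Lapidoth, Shamai, and Wigger \cite{LSW}. That bound is proved by making one discretized input a function of the other and counting the codewords that collide at a receiver. The achievability part time-shares among several schemes, and draws on multiple access-wiretap coding and on the jamming theorems of \cite{XU,MXU}. The later treatment in \cite{LK} also uses the deterministic channel and aligned image sets, and analyzes its schemes with the Khintchine--Groshev theorem.

In this paper, we prove the two main theorems of \cite{LZK} from elementary properties of entropy and single-user random coding. The central idea is to let the eavesdropper guess the input $\bX$ by drawing $\bX'$ from its posterior. A guess close to $\bX$ predicts the destination's signal. A guess far from $\bX$ reveals the eavesdropper's channel, because $\bX-\bX'$ is then a long vector almost orthogonal to it. The two amounts of information add up to at most what the eavesdropper has learned, and the distance cancels from their sum. This gives Lemma~\ref{lem:key}, directly for the Gaussian channel. The same lemma proves the secrecy of a modulo scheme that covers the whole case with no eavesdropper's CSI. Full CSI requires just one more scheme, which is decoded by interpolating a quadratic.

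The resampling proof and its use in both directions appear to be new, but several ingredients are borrowed. That two inputs with the same image determine the direction of projection is the observation behind \cite{DJ}, and behind Kaufman's proof of Marstrand's projection theorem \cite{Kaufman}. Conditionally independent copies are a familiar tool for entropy inequalities \cite{ZY,Tao}. The rest of our converse is the trade-off of \cite{LZK} between rate and relay randomness, applied to noisy inputs as in \cite{XU}. Our first scheme merges the computation for jamming of \cite{LZK} with the blind jamming of \cite{MXU}. Our second is the alignment of \cite{XU}, spread over several time slots as in \cite{MXU}. Running a single wiretap code at the source follows \cite{LK}.

Sections~\ref{sec:model} and~\ref{sec:main} give the model and the theorems. Section~\ref{sec:converse} proves the converse and Section~\ref{sec:ach} proves achievability. Section~\ref{sec:multi}, on which nothing earlier depends, treats more than two relays, and Section~\ref{sec:conclusion} concludes.

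\section{System Model}\label{sec:model}
We use the model of \cite{LZK}, with natural logarithms. A source reaches two relays over noiseless links of capacities $C_1\ge C_2$. At time $t\in[1:n]=\{1,\dots,n\}$ the relays send $\bX(t)=(X_1(t),X_2(t))$, subject to $\sum_t X_k(t)^2\le nP$ for $k=1,2$. The destination and the eavesdropper receive, respectively,
\begin{align*}
Y(t)=\bh(t)\cdot\bX(t)+N_1(t),\qquad Z(t)=\bg(t)\cdot\bX(t)+N_2(t),
\end{align*}
where the noises are i.i.d.\ standard Gaussian. The fading vectors $(\bh(t),\bg(t))\in\mathbb{R}^4$ are i.i.d.\ with a bounded density $f$, and $1/L\le|h_k(t)|,|g_k(t)|\le L$ for a constant $L$. (The conditional densities are also assumed bounded in \cite{LZK}, but we do not need this.) Writing $h(\cdot)$ for differential entropy, we have in each time slot
\begin{align}
h(\bg|\bh)=h(\bh,\bg)-h(\bh)\ge-\log(4L^2\sup f).\label{eq:fading}
\end{align}

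The message $W$ is uniform on $\lceil e^{nR}\rceil$ values. The source has no CSI and maps $W$ randomly to $(J_1,J_2)$, where $J_k$ takes at most $e^{nC_k}$ values. Relay $k$ computes $X_k(t)$ from $J_k$, its CSI up to time $t$, and its private randomness.\footnote{Private randomness may be kept from one slot to the next, as it is in the block wiretap encoders that \cite{LZK} runs at the relays.} The message, the fading, the noises, and the private randomness of the three encoders are mutually independent. In the case with \emph{full CSI}, the relays and the destination know $(\bh,\bg)$. In the case with \emph{no eavesdropper's CSI}, they know only $\bh$.

A rate $R$ is achievable if the destination's error probability and the leakage $\frac1nI(W;Z^n|\bh^n,\bg^n)$ can both be made to vanish as $n\to\infty$. Let $C_s$ be the supremum of such rates, and put $\ell=\frac12\log P$. When $C_k/\ell\to\alpha_k$ as $P\to\infty$, the secure d.o.f.\ is $d_s=\lim C_s/\ell$.

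Throughout, $P$ is large, the constants in $O(\cdot)$ depend only on $L$ and $\sup f$, and $\rho_k=g_k/h_k$.

\section{Main Results}\label{sec:main}
We prove Theorems 1 and 2 of \cite{LZK} in the following form, which includes an error term.

\begin{thm}\label{thm:full}
In the model of Section~\ref{sec:model} with full CSI,
\begin{align}
C_s=\min\Big\{C_1+C_2,\ \frac{C_2+\ell}{2},\ \ell\Big\}+O(\log\log P).\label{eq:full}
\end{align}
Hence $d_s=\min\{\alpha_1+\alpha_2,\frac{\alpha_2+1}{2},1\}$.
\end{thm}

\begin{thm}\label{thm:no}
In the model of Section~\ref{sec:model} with no eavesdropper's CSI,
\begin{align}
C_s=\min\Big\{C_1+C_2,\ \frac{C_1+C_2+\ell}{3},\ \frac{C_2+\ell}{2},\ \ell\Big\}+O(\log\log P).\label{eq:no}
\end{align}
Hence $d_s=\min\{\alpha_1+\alpha_2,\frac{\alpha_1+\alpha_2+1}{3},\frac{\alpha_2+1}{2},1\}$.
\end{thm}

\section{Converse}\label{sec:converse}
In this section, a symbol without a time index denotes the whole sequence of length $n$. We use Gibbs' inequality, that is, the nonnegativity of relative entropy: for every positive weight $w$,
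\begin{align}
h(U|S)\le\E[-\log w(U,S)]+\E\log\int w(u,S)\,du,\label{eq:gibbs}
\end{align}
where the integral is over a set containing the range of $U$. For discrete $U$, the same holds with a sum.

\begin{lem}\label{lem:key}
Let $Z(t)=\bg(t)\cdot\bX(t)+N(t)$ and $T(t)$, $t\in[1:n]$, be real random variables, where $N$ is standard Gaussian, $\bg(t)\in[-L,L]^2$, and $\sum_t\E X_k(t)^2\le nP$ for $k=1,2$. Suppose that $(\bX,T)$, $\bg$, and $N$ are independent, that $h(T)$ and $h(\bg)$ are finite, and that
\[
\E|T(t)-\ba(t)\cdot\bX(t)|\le1
\]
for some deterministic vectors $\ba(t)\in[-L,L]^2$. Then
\[
I(\bX;Z|\bg)\ge h(T)+h(\bg)-n\log\log P-O(n),
\]
with a constant that depends only on $L$.
\end{lem}

\begin{IEEEproof}
Given $(Z,\bg)$, draw $\bX'$ from the conditional law of $\bX$ using fresh randomness, and let $\bD=\bX-\bX'$. The triples $(\bX',Z,\bg)$ and $(\bX,Z,\bg)$ have the same law, and $\bg$ is independent of $(\bX,T)$. So data processing and the chain rule give
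\begin{align}
I(\bX;Z|\bg)=I(\bX';Z,\bg)&\ge I(\bX';\bX,T,\bg)\notag\\
&=I(\bX';\bX,T)+I(\bX',\bX,T;\bg)\notag\\
&\ge I(\bX';T)+I(\bD;\bg).\label{eq:chain}
\end{align}
We bound both terms using $\delta=\sum_t\E\log(1+\|\bD(t)\|)$, where $\|\cdot\|$ is the maximum norm.

\emph{A distant guess reveals $\bg$.} Both $Z(t)-\bg(t)\cdot\bX'(t)$ and $Z(t)-\bg(t)\cdot\bX(t)$ are standard Gaussian, so their difference $\bg(t)\cdot\bD(t)$ has second moment at most $4$. Apply \eqref{eq:gibbs} to $\bg(t)$ with the weight $e^{-(\mathbf{u}\cdot\bD(t))^2}$. Integrating first along the largest coordinate of $\bD(t)$, we get
\[
\int_{[-L,L]^2}e^{-(\mathbf{u}\cdot\bD(t))^2}d\mathbf{u}\le\min\Big\{4L^2,\frac{2L\sqrt\pi}{\|\bD(t)\|}\Big\}\le\frac{8L^2}{1+\|\bD(t)\|}.
\]
Summing over $t$ yields
\begin{align}
h(\bg|\bD)\le-\delta+O(n).\label{eq:far}
\end{align}

\emph{A close guess predicts $T$.} Let $\epsilon=1/\log P$. Apply \eqref{eq:gibbs} to $T(t)$ with the weight $(1+|u-\ba(t)\cdot\bX'(t)|)^{-1-\epsilon}$, whose integral is $2/\epsilon$. Since
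\[
1+|T(t)-\ba(t)\cdot\bX'(t)|\le2L\,\big(1+|T(t)-\ba(t)\cdot\bX(t)|\big)\big(1+\|\bD(t)\|\big),
\]
summing over $t$ yields
\begin{align}
h(T|\bX')\le(1+\epsilon)\delta+n\log\log P+O(n).\label{eq:near}
\end{align}

Substitute \eqref{eq:far} and \eqref{eq:near} into \eqref{eq:chain}. The terms in $\delta$ cancel except for $\epsilon\delta$. Since $\sum_t\E\|\bD(t)\|^2\le8nP$, Jensen's inequality gives $\delta\le n\log(1+\sqrt{8P})$, and so $\epsilon\delta=O(n)$.
\end{IEEEproof}

Now fix a sequence of codes achieving rate $R$. For the rest of this section, all information quantities are conditioned on $(\bh,\bg)$, and $x\lesssim y$ means $x\le y+O(n)$ for all large $n$.

Write $N_1=E_1+E_2$, where $E_1$ and $E_2$ are white Gaussian of variance $\frac12$, independent of each other and of $(W,J_1,J_2,\bX,Z,\bh,\bg)$. Set
\[
A_k(t)=h_k(t)X_k(t)+E_k(t),\qquad\text{so that}\qquad Y=A_1+A_2.
\]
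The noise and the power constraint make every differential entropy below finite.

\subsection{Proof for the converse part of Theorem \ref{thm:full}}
The power constraint gives $h(Y)\lesssim n\ell$, and Fano's inequality gives $nR\lesssim I(W;Y)\le I(J_1,J_2;Y)$. Hence $R\le\min\{C_1+C_2,\ell\}+O(1)$.

Given $(J_1,J_2)$, the summands $A_1$ and $A_2$ are independent, and the law of $A_k$ depends only on $J_k$. Thus $h(Y|J_1,J_2)\ge h(A_k|J_k)\ge h(A_k)-nC_k$, and
\begin{align}
nR\lesssim h(Y)-h(A_k)+nC_k,\qquad k=1,2.\label{eq:rel}
\end{align}
Since $Y$ is a function of $(A_1,A_2)$, Fano's inequality and secrecy also give
\[
nR\lesssim I(W;A_1,A_2,Z)-I(W;Z)\le h(A_1,A_2|Z)-h(E_1,E_2)\lesssim h(A_1,A_2|Z).
\]
In each slot, $Z-\rho_1A_1-\rho_2A_2$ is Gaussian with variance at most $1+L^4$, and $|\rho_1|\ge L^{-2}$. Therefore $h(A_1|A_2,Z)\lesssim0$ and $h(Z|A_1,A_2)\lesssim0$. Expanding $h(A_1,A_2|Z)$ in two ways, we obtain
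\begin{align}
nR&\lesssim h(A_2|Z)+h(A_1|A_2,Z)\lesssim h(A_2),\label{eq:sec1}\\
nR&\lesssim h(A_1,A_2)+h(Z|A_1,A_2)-h(Z)\lesssim h(A_1)+h(A_2)-h(Z).\label{eq:sec2}
\end{align}
Adding \eqref{eq:sec1} to \eqref{eq:rel} with $k=2$ gives $2R\le C_2+\ell+O(1)$.\hfill\IEEEQED

\subsection{Proof for the converse part of Theorem \ref{thm:no}}
All the bounds above remain valid. Adding \eqref{eq:sec2} to both cases of \eqref{eq:rel} gives
\[
3nR\lesssim n(C_1+C_2)+2h(Y)-h(Z).
\]
With no eavesdropper's CSI, $(\bX,Y)$ is independent of $\bg$ given $\bh$. Apply Lemma~\ref{lem:key} conditionally on $\bh$, with $T=Y$ and $\ba=\bh$, and average using \eqref{eq:fading}. As $I(\bX;Z)=h(Z)-h(N_2)$, the result is $h(Y)\lesssim h(Z)+n\log\log P$. Hence $3R\le C_1+C_2+\ell+\log\log P+O(1)$.\hfill\IEEEQED

\section{Achievability}\label{sec:ach}
We use two schemes. In Scheme 1, the relays hold additive shares of a symbol modulo $Q$ and jam with multiples of $Q$. In Scheme 2, which needs full CSI, each relay's jamming covers the other relay's symbol at the eavesdropper.

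Repeated with fresh randomness, each scheme turns the network into a memoryless wiretap channel with a finite-valued input $V$ at the source. Its outputs $\tilde Y$ and $\tilde Z$ are the two receivers' observations, including their CSI. By the wiretap coding theorem \cite{Wyner,CK}, every rate below
\begin{align}
I(V;\tilde Y)-I(V;\tilde Z)\label{eq:wiretap}
\end{align}
per use of this channel is achievable.\footnote{The usual proof allows real outputs. Draw i.i.d.\ codewords indexed by $W$ and by a uniform dummy index $W'$ of rate $R'<I(V;\tilde Z)$, or $R'=0$ if $I(V;\tilde Z)=0$. By the channel coding theorem, $(W,W')$ is decodable from $\tilde Y^n$, and $W'$ is decodable from $(W,\tilde Z^n)$. On average over codebooks, $I(W;\tilde Z^n)=I(W,W';\tilde Z^n)-I(W';\tilde Z^n|W)\le n(I(V;\tilde Z)-R')+o(n)$. Now let $R'\uparrow I(V;\tilde Z)$.}

To bound the first term, let $U$ be integer-valued and let $\hat U$ be a real estimate of it computed from an observation $S$. Then \eqref{eq:gibbs} with the weight $(1+|u-\hat U|)^{-2}$ gives
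\begin{align}
H(U|S)\le2\E\log(1+|U-\hat U|)+\log4.\label{eq:round}
\end{align}
Put $\lambda=\log(\sqrt P/(2L^5))=\ell-O(1)$.

\subsubsection*{Scheme 1. Modulo jamming}
Take $b_0,b_1,b_2\ge0$ with $b_0+2b_1+2b_2\le\lambda$. Let $Q_i=\lfloor e^{b_i}\rfloor$, $B=Q_1Q_2$, and $Q=Q_0B$, so that $QB\le e^\lambda$. The input is $V\sim\Unif[0:Q-1]$. The source draws a key $K\sim\Unif[0:Q_0-1]$ and sends relay $k$ the share $S_k$, where
\[
S_1=(V\bmod Q_1)+BK,\qquad S_2=(V-S_1)\bmod Q.
\]
Both shares lie in $[0:Q-1]$, and $S_2$ is a multiple of $Q_1$. Thus $S_k$ takes at most $Q_0Q_k$ values, and link rate $b_0+b_k$ suffices. Relay $k$ draws $U_k\sim\Unif[0:B-1]$ and transmits
\[
X_k=(S_k+QU_k)/h_k,
\]
which satisfies $|X_k|\le LQB\le\sqrt P$.

The noiseless signal $Y-N_1$ is an integer congruent to $V$ modulo $Q$. Applying \eqref{eq:round} to it gives $I(V;Y)\ge\log Q-O(1)$.

For secrecy, condition on $(V,\bh)$, take an independent $\Theta\sim\Unif[0,1)$, and let
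\[
T=(V\bmod Q_1)+\Theta+U_2+BK+QU_1,\qquad \ba=(h_1,\,h_2/Q).
\]
The variables $U_2$, $K$, $U_1$ are the independent uniform digits of a mixed-radix expansion, so $T$ is uniform on an interval of length $QB$. Also $|T-\ba\cdot\bX|=|\Theta-S_2/Q|\le1$. Lemma~\ref{lem:key} with $n=1$, averaged using \eqref{eq:fading}, gives
\[
I(\bX;Z|V,\bh,\bg)\ge\log(QB)-\log\log P-O(1).
\]
On the other hand, $|\bg\cdot\bX|\le2L^2QB$ implies $I(\bX;Z|\bh,\bg)\le\log(QB)+O(1)$. Therefore
\[
I(V;Z|\bh,\bg)=I(\bX;Z|\bh,\bg)-I(\bX;Z|V,\bh,\bg)\le\log\log P+O(1).
\]
By \eqref{eq:wiretap}, Scheme 1 achieves the rate $b_0+b_1+b_2-O(\log\log P)$ without the eavesdropper's CSI.

\subsubsection*{Scheme 2. Alignment over three slots}
Let $Q=\lfloor e^\lambda\rfloor$, and let $V_1,V_2,U_1,U_2$ be independent and uniform on $[0:Q-1]$. The input is $V=(V_1,V_2)$. Relay $k$ receives $V_k$, draws $U_k$, and keeps both for three slots, so link rate $\lambda/3$ suffices. With $r(t)=\rho_2(t)/\rho_1(t)$, the relays transmit
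\[
X_1(t)=\frac{U_1+r(t)V_1}{h_1(t)},\qquad X_2(t)=\frac{U_2+V_2/r(t)}{h_2(t)},\qquad t=1,2,3.
\]
Since $L^{-4}\le|r(t)|\le L^4$, we have $|X_k(t)|\le2L^5Q\le\sqrt P$. The outputs satisfy
\begin{align*}
Z(t)&=\rho_1(t)(U_1+V_2)+\rho_2(t)(U_2+V_1)+N_2(t),\\
r(t)Y(t)&=V_1r(t)^2+(U_1+U_2)r(t)+V_2+r(t)N_1(t).
\end{align*}
The leakage is at most $I(V;U_1+V_2,U_2+V_1)\le2\log(2Q)-2\log Q=\log4$.

The destination has noisy values of a quadratic at three points. By Cramer's rule, it can estimate $V_1$ and $V_2$ with error $O(\sum_t|N_1(t)|/|\Delta|)$, where $\Delta=\prod_{s<t}(r(t)-r(s))$ is the Vandermonde determinant. Changing variables from $g_2$ to $r$ shows that $r(t)$ has density at most $8L^6\sup f$. So each factor of $\Delta$ has bounded range and bounded density, and $\E\log(1+1/|\Delta|)=O(1)$. Then \eqref{eq:round} gives $H(V|\tilde Y)=O(1)$. By \eqref{eq:wiretap}, Scheme 2 achieves the rate $2\lambda/3-O(1)$ per slot.

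\medskip
Run Scheme 2 for a fraction $3b_3/\lambda$ of the time and Scheme 1 for the rest, and let $b_0,b_1,b_2$ now denote averages over the whole time. For any $b_0,\dots,b_3\ge0$ with
\begin{align}
b_0+b_k+b_3\le C_k\quad(k=1,2),\qquad b_0+2b_1+2b_2+3b_3\le\lambda,\label{eq:lp}
\end{align}
this achieves the rate $b_0+b_1+b_2+2b_3-O(\log\log P)$.

Let $R$ be the minimum in \eqref{eq:full} or \eqref{eq:no} with $\lambda$ in place of $\ell$, which changes it by $O(1)$. It remains to solve \eqref{eq:lp} with $b_0+b_1+b_2+2b_3=R$. Put $b=\max\{2R-\lambda,0\}$. In both cases $b\le C_2\le C_1$ and $b\le R$.

\subsection{Proof for the achievability part of Theorem \ref{thm:full}}
If $R\ge2\lambda/3$, take $(b_0,b_1,b_2,b_3)=(3R-2\lambda,0,0,\lambda-R)$. Each link then carries rate $b$, and the last sum in \eqref{eq:lp} equals $\lambda$.

If $R<2\lambda/3$, then $2b\le R\le C_1+C_2$. So we can write $R-2b=b_1+b_2$ with $0\le b_k\le C_k-b$. Take $b_0=0$ and $b_3=b$. The last sum in \eqref{eq:lp} is $2R-b\le\lambda$.\hfill\IEEEQED

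\subsection{Proof for the achievability part of Theorem \ref{thm:no}}
Here $R+b=\max\{3R-\lambda,R\}\le C_1+C_2$. So we can write $R-b=b_1+b_2$ with $0\le b_k\le C_k-b$. Take $b_0=b$ and $b_3=0$, so that only Scheme 1 is used. The last sum in \eqref{eq:lp} is again $2R-b\le\lambda$.\hfill\IEEEQED

\section{Generalization to $M$ Relays}\label{sec:multi}
Consider the model of Section~\ref{sec:model} with $M\ge2$ relays, so that $\bX(t),\bh(t),\bg(t)\in\mathbb{R}^M$, under the same assumptions on the fading. Every link has capacity $C$, with $C/\ell\to\alpha$. Constants may now depend on $M$.

\begin{thm}\label{thm:multi}
In this model, the secure d.o.f.\ with full CSI and with no eavesdropper's CSI are, respectively,
\[
\min\Big\{M\alpha,\frac{M-1}{M}(1+\alpha),1\Big\}\qquad\text{and}\qquad\min\Big\{M\alpha,\frac{M\alpha+M-1}{M+1},1\Big\}.
\]
\end{thm}
The second formula is \cite[Theorem 6]{LZK}. The first is the upper bound of \cite[Theorem 5]{LZK}, which the lower bound in the cited version does not meet for $M>2$.

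\subsection{Converse}
The proof of Lemma~\ref{lem:key} holds in $\mathbb{R}^M$, with $2(2L)^M$, $ML$, and $4MP$ replacing $8L^2$, $2L$, and $8P$ in its three estimates. Split $N_1$ into $M$ independent parts of variance $1/M$. Then $R\le\min\{MC,\ell\}+O(1)$ and \eqref{eq:rel} hold as before, while \eqref{eq:sec1} and \eqref{eq:sec2} become
\[
nR\lesssim\sum_{k=2}^Mh(A_k),\qquad nR\lesssim\sum_{k=1}^Mh(A_k)-h(Z).
\]
Adding \eqref{eq:rel} for $k\ge2$ to the first gives $MR\le(M-1)(C+\ell)+O(1)$. With no eavesdropper's CSI, adding \eqref{eq:rel} for all $k$ to the second and using Lemma~\ref{lem:key} gives $(M+1)R\le MC+(M-1)\ell+O(\log\log P)$.\hfill\IEEEQED

\subsection{Achievability}
Rotating the roles of the relays equalizes the link rates, and idling for a vanishing fraction of the time absorbs any $o(\log P)$ excess in them. By time-sharing, it suffices to achieve the corner points $(\sigma,d_s)$, where $\sigma=M\alpha$ is the total link d.o.f.

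With no eavesdropper's CSI, the corners are $(2,1)$ and $(1-\frac1M,1-\frac1M)$. Scheme 1 on two relays with $b_0=\lambda$ gives the first. For the second, let $B=\lfloor(\sqrt P/L)^{1/M}\rfloor$ and $Q=B^{M-1}$. Set $S_1=V$ and $S_k=0$ for $k>1$, and let all relays transmit as in Scheme 1. Its analysis applies with $a_k=h_kB^{1-k}$ and $T=V+\Theta+\sum_kB^{M-k}U_k$, which given $V$ is again uniform on an interval of length $QB$.

With full CSI, the corners are $(1-\frac1m,1-\frac1m)$, where $m=M(M-1)+1$, and $(\frac{M}{M-1},1)$. Let all message and jamming symbols be independent and uniform on $[0:Q-1]$, where $Q=\lfloor\sqrt P/(ML^5)\rfloor$.
\begin{itemize}
\item For the first corner, relay $k$ receives $V_{kj}$ for all $j\ne k$. For $m$ slots it sends $X_k=(U_k+\sum_{j\ne k}V_{kj}\rho_j/\rho_k)/h_k$. The eavesdropper's signal depends only on the $M$ sums $U_j+\sum_{k\ne j}V_{kj}$, which leak at most $M\log M$. The destination has $m$ equations in $\sum_kU_k$ and the $V_{kj}$, with coefficients $1$ and $\rho_j/\rho_k$.
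\item For the second, relay $k<M$ receives $S_k=V_k$, and relay $M$ receives $S_M=-\sum_{k<M}V_k$. For $M-1$ slots they send $X_k=S_k/g_k$, so that $Z=N_2$. The destination has $M-1$ equations in the $V_k$, with coefficients $1/\rho_k-1/\rho_M$.
\end{itemize}
In both systems the coefficients are bounded, linearly independent functions of the fading. So the determinant $\Delta$ is a nonzero polynomial $p$ in the fading coefficients, divided by a monomial. The function $\log|p|$ is locally integrable: after a rotation of coordinates, $p$ is a constant times a monic polynomial in the first variable, which splits into linear factors over $\mathbb{C}$. Since $f$ is bounded, $\E\log(1+1/|\Delta|)=O(1)$. As in Scheme 2, \eqref{eq:round} and \eqref{eq:wiretap} complete the proof.\hfill\IEEEQED

\section{Conclusion}\label{sec:conclusion}
We derived the secure d.o.f.\ of the fast-fading Gaussian diamond-wiretap channel without leaving the Gaussian model. One inequality, obtained by resampling the input from the eavesdropper's posterior, limits what the relays can do without the eavesdropper's CSI and also shows that modulo jamming reaches this limit. The argument uses the variation of the fading over time. We have not treated the variants with fixed or complex gains that are mentioned in the remarks of \cite{LZK}.

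\begin{thebibliography}{99}
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, pp. 1355--1387, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 339--348, 1978.
\bibitem{HY} X. He and A. Yener, ``Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels,'' arXiv:0907.5388.
\bibitem{XU} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 3359--3378, 2014.
\bibitem{MXU} P. Mukherjee, J. Xie, and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks with no eavesdropper CSIT,'' arXiv:1506.06114.
\bibitem{LZK} S.-H. Lee, W. Zhao, and A. Khisti, ``Secure degrees of freedom of the Gaussian diamond-wiretap channel,'' arXiv:1512.06291, version of Dec. 2015.
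\bibitem{DJ} A. Gholami Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT,'' arXiv:1403.1541.
\bibitem{LSW} A. Lapidoth, S. Shamai, and M. Wigger, ``On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information,'' arXiv:cs/0605079.
\bibitem{LK} S.-H. Lee and A. Khisti, ``The wiretapped diamond-relay channel,'' arXiv:1606.05954.
\bibitem{Kaufman} R. Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol. 15, pp. 153--155, 1968.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 1440--1452, 1998.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, pp. 603--639, 2010.
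\end{thebibliography}
\end{document}
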